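# Predictive inference with Fleming–Viot-driven dependent Pitman–Yor processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani, Lijoi and Ruggiero showed that, when samples are taken at several times from a Fleming–Viot diffusion with Dirichlet marginals, future observations follow a finite mixture of Pólya urns. We extend their theorem to the two-parameter Fleming–Viot diffusion, whose marginals are Pitman–Yor processes, for every discount $\sigma\in[0,1)$. The observations are labelled, so a species can be recognised across samples. The predictive distribution is a mixture, with nonnegative weights, of Pitman–Yor urns that may have fractional counts and anonymous tables. The weights come from a death process that restarts from infinity a bounded number of times. For $\sigma=0$ it never restarts, and the finite mixture is recovered. For $\sigma>0$ we prove that a finite mixture is in general impossible. We also give an exact sampler, finite approximations with a certified error, and the sharp rate at which the data are forgotten.

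## 1 Introduction and summary of results

Much of the usefulness of the Dirichlet process comes from its simple rule of prediction. The Pitman–Yor process $\mathrm{PY}(\sigma,\theta)$ keeps this feature and allows species frequencies with power-law tails (Pitman, 1996; Pitman and Yor, 1997). If $n$ exchangeable observations contain the values $y_1^*,\dots,y_K^*$ with multiplicities $n_1,\dots,n_K$, the next one has law

$$\frac{\theta+K\sigma}{\theta+n}P_0+\sum_{i=1}^K\frac{n_i-\sigma}{\theta+n}\delta_{y_i^*},\tag{1.1}$$

where $P_0$ is a nonatomic baseline distribution. The Dirichlet process is the case $\sigma=0$.

When the population changes between samples, (1.1) needs a dynamic counterpart. Ascolani, Lijoi and Ruggiero (2021, Proposition 2) found one for $\sigma=0$ and Fleming–Viot dynamics, building on the filters of Papaspiliopoulos and Ruggiero (2014) and Papaspiliopoulos, Ruggiero and Spanò (2016). In their result a death process thins the past data, and (1.1) is applied to what remains. Later work treats smoothing (Ascolani, Lijoi and Ruggiero, 2023), subordinated Wright–Fisher signals (Judd and Spanò, 2026) and large samples (Malgieri et al., 2026).

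For $\sigma>0$, the closest result is that of Dalla Pria, Ruggiero and Spanò (2025). They use the duality of Griffiths et al. (2025) to obtain finite filters and predictive laws for the diffusion of ranked frequencies of Petrov (2009). Their data are unlabelled partitions. Their model therefore cannot use the information that two samples share a species, or predict whether a given species will be seen again. A labelled diffusion with Pitman–Yor marginals was constructed by Forman, Rizzolo, Shi and Winkel (2022), and its ranked masses follow Petrov's diffusion (Forman, Pal, Rizzolo and Winkel, 2023). Its construction is pathwise, and Feng and Sun (2026) point out the lack of an explicit generator. To our knowledge its predictive distributions have not been determined.

We determine them here, for any number of collection times and any sample sizes. The obstacle is extinction. When $\sigma>0$, the loss of a species changes the law of the rest of the population, and thinning the data no longer describes the passage of time. We show that the death process can be repaired by restarting it from infinity whenever the urn weight of an observed species falls below one.

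Section 2 introduces the model. Section 3 states the main result, Proposition 1, and shows that its mixture cannot in general be finite. It then treats exact sampling, finite approximation, partitions and long lags. Section 4 gives an example. Proofs are in the Appendix.

## 2 Fleming–Viot dependent Pitman–Yor processes

Fix $\theta>0$ and $\sigma\in[0,1)$. We take $\mathcal Y=[0,1]$ and $P_0$ uniform. A Borel isomorphism transfers the results to any nonatomic $P_0$ on a Polish space. For a finite atomic measure $z$, write $z_y=z(\{y\})$ and $|z|=z(\mathcal Y)$. Let $\mathbb N=\{1,2,\dots\}$ and

$$\lambda_\nu=\nu(\theta+\nu-1)/2,\qquad (a)_c=\Gamma(a+c)/\Gamma(a),$$

with $(0)_0=1$ and $(0)_c=0$ for $c>0$. The symbols $G_a$ denote independent Gamma$(a,1)$ variables, with $G_0=0$.

Let $\Xi_\beta$ be a $\mathrm{PY}(\sigma,\beta)$ random measure multiplied by an independent $G_\beta$. For $\sigma>0$, its masses form a mixed Poisson process with intensity $G_{\beta/\sigma}\,\sigma w^{-1-\sigma}e^{-w}dw/\Gamma(1-\sigma)$ (Pitman and Yor, 1997, Proposition 21). Consequently, for independent summands and $c_i\in\mathbb N$,

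$$\Xi_\beta+\Xi_{\beta'}\overset d=\Xi_{\beta+\beta'},\qquad 
\mathbb E\sum_{\xi_1,\dots,\xi_l\text{ distinct}}\ \prod_{i=1}^l\Xi_\beta(\{\xi_i\})^{c_i}=\prod_{i=1}^l(\beta+(i-1)\sigma)(1-\sigma)_{c_i-1}.\tag{2.1}$$

For $\sigma>0$ we use the following results of Forman et al. (2022, Definition 1.1, Theorems 1.2, 1.5, 1.7, 1.9, 1.10 and Corollary 5.5), with time slowed by a factor of four. There is a Markov process $Z$ on finite atomic measures whose paths are continuous in total variation. Its total mass is a squared Bessel process of dimension $2\theta$, run at speed $1/4$. Given $Z_0=z$, the measure $Z_{2h}$ is the sum of $h\Xi_\theta$ and of independent contributions from the atoms $y$ of $z$, as follows.

- Draw $n\sim\mathrm{Poisson}(z_y/h)$. If $n=0$, the contribution is zero. Otherwise it is an atom of mass $hG_{n-\sigma}$ plus an independent copy of $h\Xi_\sigma$.
- With a probability determined by its mass, $z_y$ and $h$, this atom stays at $y$. Otherwise it moves to a fresh draw from $P_0$. On $(0,\infty)$, the mass staying at $y$ has law

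$$\sum_{n\in\sigma+\mathbb N}e^{-z_y/h}\frac{(z_y/h)^n}{\Gamma(n+1)}\,\mathcal L(hG_{n-\sigma}).\tag{2.2}$$

Formula (2.2) is the series expansion of the killed squared Bessel transition law of dimension $-2\sigma$ (Göing-Jaeschke and Yor, 2003), which governs each initial atom in the construction. Put

$$X_t=Z_{\zeta(t)}/|Z_{\zeta(t)}|,\qquad \zeta(t)=\inf\Big\{u:\int_0^u|Z_v|^{-1}dv>t\Big\}.\tag{2.3}$$

Then $X$ is a Markov process with stationary law $\mathrm{PY}(\sigma,\theta)$. For $\sigma=0$, let $X$ be the Fleming–Viot process of Ascolani et al. (2021), with the transition function of Ethier and Griffiths (1993). In both cases $\mathcal T_t$ denotes the semigroup.

**Definition 1.** The process $X$ started from $\mathrm{PY}(\sigma,\theta)$ is a *Fleming–Viot dependent Pitman–Yor process* (FV-DPY).

Given $X$, the observations are independent, with

$$Y_t^i\mid X\sim X_t.\tag{2.4}$$

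The data $\mathbf Y_{0:T}$ are collected at times $0=t_0<\dots<t_{p-1}=T$ and have distinct values $y_1^*,\dots,y_K^*$. The first $k\ge0$ draws at a later time $T+t$ are denoted by $Y_{T+t}^{1:k}$.

## 3 Predictive inference with FV-DPYs

### 3.1 Predictive distribution

**The urns.** A *configuration* $\mathbf n$ is a finite collection of tables with real counts $n_i\ge\sigma$. Some tables carry distinct *names* in $\mathcal Y$. The others are *anonymous* and unordered. Let $A(\mathbf n)$ be the set of names, $r(\mathbf n)$ the number of tables, $|\mathbf n|$ the total count and $|\mathbf n|_0$ the total anonymous count. We write $\mathbf n\pm\mathbf e_i$ for a unit change at table $i$, and delete tables of count zero.

Let $\Pi_{\mathbf n}$ be the law of the normalisation of

$$\Xi^{\mathbf n}=\sum_iG_{n_i-\sigma}\delta_{\xi_i}+\Xi_{\theta+r(\mathbf n)\sigma},\tag{3.1}$$

where $\xi_i$ is the name of table $i$ if it has one, and an independent draw from $P_0$ otherwise. Thus $\Pi_\emptyset=\mathrm{PY}(\sigma,\theta)$. A table of count $\sigma>0$ carries no mass, but still counts in $r(\mathbf n)$.

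Sampling under $\Pi_{\mathbf n}$ follows an urn. Choose table $i$ with weight $n_i-\sigma$, or a new table with weight $\theta+r(\mathbf n)\sigma$. Add one to its count, name it from $P_0$ if it has no name, and report its name.

For an observation $y$, define the corresponding substochastic update

$$(\theta+|\mathbf n|)\,U_y(\mathbf n,\cdot)=
\begin{cases}
(n_y-\sigma)\,\delta_{\mathbf n+\mathbf e_y}, & y\in A(\mathbf n),\\[2pt]
0, & y\text{ seen before},\ y\notin A(\mathbf n),\\[2pt]
\displaystyle\sum_{i\text{ anonymous}}(n_i-\sigma)\,\delta_{\mathbf n^{i,y}}+(\theta+r(\mathbf n)\sigma)\,\delta_{\mathbf n^{0,y}}, & y\text{ not seen before}.
\end{cases}\tag{3.2}$$

Here $\mathbf n^{i,y}$ adds one to table $i$ and names it $y$, while $\mathbf n^{0,y}$ has a new table with name $y$ and count one.

**The death process with restarts.** This process has anonymous counts in $\mathbb N$ and named counts in $\mathbb N\cup(\sigma+\mathbb N)\cup\{\sigma\}$. Call such a configuration *regular* if all its named counts lie in $\sigma+\mathbb N$. Call it *critical* if some named count is less than $1+\sigma$.

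Started from a noncritical configuration, the process $\mathbf N$ jumps from $\mathbf n$ to $\mathbf n-\mathbf e_i$ at rate

$$n_i(\theta+|\mathbf n|-1)/2.\tag{3.3}$$

When it reaches or starts at a critical configuration $\mathbf n$, it *restarts* as follows.

1. Draw $x\sim\Pi_{\mathbf n}$. Let $A=\{y\in A(\mathbf n):n_y>\sigma\}$ and $a=|A|$.
2. Give each atom $\xi$ of $x$ an independent Poisson stream of customers with rate $x_\xi$. Delay the start of the stream of each $y\in A$ by an independent time $G_\sigma/x_y$.
3. Let $\mathbf S_m$ record the first $m$ customers. Each $y\in A$ has a named table, with count $\sigma$ plus its number of customers. Every other atom with a customer has an anonymous table, with count equal to its number of customers. Let $R$ be the first $m$ for which $\mathbf S_m$ is regular.
4. Independently, run a death process $D$ from infinity, with rate $\lambda_{m+a\sigma}$ from $m$ to $m-1$ for $m\ge1$. At time $u$ after the restart, $\mathbf N$ equals $\mathbf S_{D_u}$. This continues until $\tau=\inf\{u:D_u<R\}$, when $\mathbf N$ restarts from $\mathbf S_{R-1}$.

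If $A=\emptyset$, then $R=0$ and $\tau=\infty$. Otherwise $\mathbf S_{R-1}$ has exactly one table of count $\sigma$, whose name is then lost. Hence a process started with $K$ names restarts at most $K+1$ times. At a fixed $t>0$, $\mathbf N_t$ is almost surely a finite, noncritical configuration. Set

$$q_t(\mathbf n,\mathbf m)=\mathbb P(\mathbf N_t=\mathbf m\mid\mathbf N_0=\mathbf n).$$

**Proposition 1.** *Assume (2.4), with $\theta>0$ and $0\le\sigma<1$. For $t>0$ and every state $\mathbf n$ of $\mathbf N$,*

$$\Pi_{\mathbf n}\mathcal T_t=\sum_{\mathbf m}q_t(\mathbf n,\mathbf m)\,\Pi_{\mathbf m}.\tag{3.4}$$

*Start from the row vector $\delta_\emptyset$ and go through $(\mathbf Y_{0:T},Y^{1:k}_{T+t})$ chronologically. Multiply by $U_y$ at each observation $y$, and by $q_\Delta$ at each lag $\Delta$, including the last lag $t$. Let $v$ be the resulting vector, and put $\ell=\sum_{\mathbf n}v_{\mathbf n}$ and $w=v/\ell$.*

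*Then $\ell$ is the probability of the observed pattern of ties, and*

$$\mathcal L(X_{T+t}\mid\mathbf Y_{0:T},Y_{T+t}^{1:k})=\sum_{\mathbf n}w_{\mathbf n}\Pi_{\mathbf n},\tag{3.5}$$

$$\mathcal L(Y_{T+t}^{k+1}\mid\mathbf Y_{0:T},Y_{T+t}^{1:k})=\sum_{\mathbf n}w_{\mathbf n}\Bigg(\frac{\theta+\sigma|A(\mathbf n)|+|\mathbf n|_0}{\theta+|\mathbf n|}P_0+\sum_{y\in A(\mathbf n)}\frac{n_y-\sigma}{\theta+|\mathbf n|}\delta_y\Bigg).\tag{3.6}$$

When $\sigma=0$, no configuration is critical and no anonymous table is created. Each configuration consists of a subsample of the past together with the $k$ current draws. Thus (3.6) is the finite mixture in Proposition 2 of Ascolani et al. (2021). Since $P_0$ is nonatomic, the baseline term in their weight update is to be read as zero at a value already seen.

When $\sigma>0$, the mixture has two new features. A species that survives a restart has an integer urn weight, because the fractional part of its count cancels the discount. Anonymous tables carry information about species that have never been observed.

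The weights can also be written analytically. For regular $\mathbf c$, define

$$F_{\mathbf c}(z)=\sum_{(\xi_i)}\prod_i z_{\xi_i}^{c_i},\qquad \mathbf c!=\prod_i\Gamma(c_i+1)\prod_{l\ge1}\mu_l!.$$

The sum is over assignments of distinct points to the tables, with each named table placed at its name, and $\mu_l$ is the number of anonymous tables of count $l$. Put

$$\epsilon_t(\mathbf n,\mathbf c)=d_{|\mathbf c|}(t)\,\frac{\Gamma(|\mathbf c|+1)}{\mathbf c!}\,\Pi_{\mathbf n}(F_{\mathbf c}).\tag{3.7}$$

The integral $\Pi_{\mathbf n}(F_{\mathbf c})$ is a finite sum of gamma ratios, given in (A.2). The other factor is

$$d_\nu(t)=\sum_{j\ge0}(-1)^j\frac{(\theta+2\nu+2j-1)\Gamma(\theta+2\nu+j-1)}{j!\,\Gamma(\nu+1)\Gamma(\theta+\nu)}e^{-\lambda_{\nu+j}t}\quad(\nu\ge1),\qquad d_0=1-\sum_{m\in\mathbb N}d_m,\tag{3.8}$$

which is the formula of Tavaré (1984) at a real index. For critical $\mathbf n$, Lemmas 1 and 4 give

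$$q_t(\mathbf n,\cdot)=\sum_{\mathbf c}\Bigg[\epsilon_t(\mathbf n,\mathbf c)\delta_{\mathbf c}+\frac{(1+\sigma)(\theta+|\mathbf c|-1)}2\sum_{y:\,c_y=1+\sigma}\int_0^t\epsilon_u(\mathbf n,\mathbf c)\,q_{t-u}(\mathbf c-\mathbf e_y,\cdot)\,du\Bigg],$$

where $\mathbf c$ ranges over regular configurations with the name set $A$ of step 1. This recursion terminates, since each use removes a name.

The infinite number of components cannot be avoided by another choice of urns.

**Proposition 2.** *Let $\sigma>0$ and $t>0$.*

*(i) Suppose the data consist of one nonempty sample at time $0$, and let $y$ be one of its values. Then $\mathcal L(X_t\mid\mathbf Y_0)$ is not a finite linear combination of laws under which $x_y$ is zero or Beta distributed. In particular, it is not a finite mixture of Dirichlet processes or of laws $\Pi_{\mathbf n}$, whatever their parameters.*

*(ii) With $b=\theta+\sigma$, we have $\mathrm{Corr}(Y_s,Y_{s+t})=\mathbb P(Y_s=Y_{s+t})=\rho(t)$, where*

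$$\rho(t)=\frac{\Gamma(\theta+1)}{\Gamma(1-\sigma)\Gamma(b)}\sum_{j\ge0}\frac{(\sigma)_j^2\,(2j+b+\sigma+1)\,\Gamma(j+b+\sigma+1)\,\Gamma(j+b)}{j!\,\Gamma(j+2+\sigma)\,\Gamma(j+b+2)^2}\,e^{-\lambda_{j+1+\sigma}t}.\tag{3.9}$$

At $\sigma=0$ only the first term of (3.9) remains. It equals $e^{-\theta t/2}/(\theta+1)$, as in Proposition 3 of Ascolani et al. (2021).

### 3.2 Sampling from the predictive distribution

Because the weights are nonnegative, Proposition 1 gives a sampler that needs no truncation.

**Algorithm 1.**

1. Set $\mathbf n=\emptyset$ and go through $\mathbf Y_{0:T}$ chronologically.
2. At an observation $y$, move to $\mathbf m$ with probability $U_y(\mathbf n,\mathbf m)$. With the remaining probability, return to step 1.
3. At each lag $\Delta$, including the last lag $t$, replace $\mathbf n$ by a draw from $q_\Delta(\mathbf n,\cdot)$.
4. Draw $k$ observations from the urn of the final configuration.

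**Proposition 3.** *Algorithm 1 returns an exact draw from $\mathcal L(Y^{1:k}_{T+t}\mid\mathbf Y_{0:T})$. It can be implemented with almost surely finitely many scalar random variables and operations.*

The expected number of attempts is the reciprocal of the probability of the past pattern of ties, so this sampler is suited to small data sets.

For deterministic evaluation it is convenient to allow signed weights and fractional anonymous counts. Let $\mathbf c^{C}$ be $\mathbf c$ with the names in $C$ erased and all counts kept. Define

$$\bar q_t^{\,L}(\mathbf n,\cdot)=\sum_{\substack{\mathbf c\text{ regular},\ |\mathbf c|\le L\\A(\mathbf c)\subseteq A(\mathbf n)}}\epsilon_t(\mathbf n,\mathbf c)\sum_{C\subseteq A(\mathbf c)}(-1)^{|C|}\delta_{\mathbf c^{C}}.\tag{3.10}$$

Below, $\|\cdot\|$ is the total variation norm of a signed measure.

**Proposition 4.** *Let $\sigma>0$, let $L\ge2$ be an integer, and let $\Delta$ be the smallest of the $p$ lags. Run the recursion of Proposition 1 with $\bar q^{\,L}$ in place of $q$. This gives a finitely supported vector $v^L$, with sum $\ell^L$. If $\ell^L\neq0$, replacing $w$ by $v^L/\ell^L$ changes each of (3.5) and (3.6) in norm by at most*

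$$\frac{2p\,3^{Kp}}{|\ell^L|}\exp\{L-L(L-1)\Delta/4\}.$$

*For fixed data, accuracy $\varepsilon$ is attained with $\exp\{O((\log(1/\varepsilon))^{1/4})\}$ urns.*

### 3.3 Partition structure and continuous data

Proposition 1 gives the probability $\ell(\pi)$ of every partition $\pi$ of the observations across all collection times. Its proof also shows that, given $\pi$, the distinct values are independent draws from $P_0$.

The argument of Lo (1984) therefore applies to kernel mixtures, the extension proposed in the discussion of Ascolani et al. (2021). Suppose each $Y_i$ is latent and one observes $s_i$ with density $f(\cdot\mid Y_i)$. For a block $B$, put $m(B)=\int\prod_{i\in B}f(s_i\mid y)P_0(dy)$. The joint density of the observations is

$$\sum_\pi\ell(\pi)\prod_{B\in\pi}m(B).$$

The predictive density of a further observation is the ratio of these finite sums with and without it. The further observation may be placed at any time, including between collection times.

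### 3.4 Asymptotics

The next result concerns the whole future sequence. It gives the exact rate and constant of its convergence to the prior urn.

**Proposition 5.** *Let $\sigma>0$. Let $\mathbb Q_t$ be the law of $(Y^i_{T+t})_{i\ge1}$ given $\mathbf Y_{0:T}$, and let $\mathbb Q$ be the law of the sequence generated by (1.1). As $t\to\infty$,*

$$\tfrac12\|\mathbb Q_t-\mathbb Q\|=\frac{\Gamma(\theta+2+2\sigma)\,e^{-(1+\sigma)(\theta+\sigma)t/2}}{\Gamma(2+\sigma)\Gamma(\theta+1+\sigma)}\sum_{i=1}^K\mathbb E\big[X_T(\{y_i^*\})^{1+\sigma}\mid\mathbf Y_{0:T}\big]+O(e^{-(\theta+1)t}).$$

The remainder is of smaller order, since $\lambda_{1+\sigma}<\lambda_2=\theta+1$.

## 4 Illustration

Take $\sigma=\theta=1/2$ and a single observation $y$ at time zero. The predictive law at time $t$ is $\rho(t)\delta_y+(1-\rho(t))P_0$, where

$$\rho(t)=\tfrac5{16}e^{-3t/4}+\tfrac1{64}e^{-5t/2}+\tfrac{13}{4096}e^{-21t/4}+\cdots.$$

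A natural guess would be to keep the death process of the Dirichlet case and substitute the urns (1.1). This gives $e^{-t/4}/3$, which has the wrong rate of decay.

| $t$ | 0 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\rho(t)$ | .333 | .149 | .070 | .016 |
| $e^{-t/4}/3$ | .333 | .260 | .202 | .123 |

## 5 Discussion

Prediction by a mixture of urns extends from Dirichlet to Pitman–Yor marginals, with the same death rates. The extension uses fractional counts, anonymous tables and finitely many restarts. By Proposition 2, the Dirichlet case is the only member of the family in which the mixture is always finite.

We have kept the assumption $\theta>0$ of the Dirichlet model, and the range $-\sigma<\theta\le0$ is not covered. We also make no claim that the algorithms run in time polynomial in the size of the data.

## Appendix

### Additional results

Throughout this subsection $\sigma>0$.

**Lemma 1.** *Let $D$ be the process in step 4 of the restart. For $m\ge1$, $\mathbb P(D_t=m)=d_{m+a\sigma}(t)$. For integers $L\ge2$,*

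$$\mathbb P(D_t\ge1,\ D_t+a\sigma>L)\le e^{L-L(L-1)t/4}.\tag{A.1}$$

*Moreover, $\mathbb P(D_t\ge1,\ D_t+a\sigma\ge2)=O(e^{-\lambda_2t})$ as $t\to\infty$.*

*Proof.* The process enters level $m$ at time $H_m=\sum_{j>m}E_j/\lambda_{j+a\sigma}<\infty$, where the $E_j$ are independent standard exponentials.

Let $\nu=m+a\sigma$. If the process is started at $m+l$ instead, it is at $m$ at time $t$ with probability

$$\prod_{i=1}^l\lambda_{\nu+i}\ \sum_{j=0}^l\frac{e^{-\lambda_{\nu+j}t}}{\prod_{0\le i\le l,\,i\ne j}(\lambda_{\nu+i}-\lambda_{\nu+j})}.$$

We have $\lambda_{\nu+i}-\lambda_{\nu+j}=(i-j)(\theta+2\nu+i+j-1)/2$. Hence the $j$th term is the $j$th term of (3.8) multiplied by

$$\frac{\Gamma(\nu+l+1)\Gamma(\theta+\nu+l)}{\Gamma(l-j+1)\Gamma(\theta+2\nu+l+j)}.$$

This factor is at most one by log-convexity of $\Gamma$, and it tends to one as $l\to\infty$. Dominated convergence proves the first claim.

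The time spent at levels $m\ge1$ with $m+a\sigma>L$ is stochastically smaller than $H=\sum_{j\ge L}E_j/\binom j2$. Take $\beta=L(L-1)/4$. Since $-\log(1-s)\le2s$ on $[0,1/2]$, we get $\mathbb Ee^{\beta H}\le e^{4\beta/(L-1)}=e^L$. Markov's inequality gives (A.1).

For the last claim, the relevant time is dominated by $E_2/\lambda_2+H'$, where $H'=\sum_{j\ge3}E_j/\lambda_j$. This exceeds $t$ with probability at most $e^{-\lambda_2t}\,\mathbb Ee^{\lambda_2H'}$, and the expectation is finite. ∎

For regular $\mathbf c$ and any configuration $\mathbf n$, put $M(\mathbf c,\mathbf n)=\mathbb EF_{\mathbf c}(\Xi^{\mathbf n})$. A *matching* $\phi$ pairs some tables of $\mathbf c$ injectively with tables of $\mathbf n$, subject to pairing every named table of $\mathbf c$ with the table of the same name. Let $\alpha_\phi$ and $\beta_\phi$ be the numbers of unmatched tables of $\mathbf c$ and $\mathbf n$, respectively.

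The total mass of $\Xi^{\mathbf n}$ is Gamma$(\theta+|\mathbf n|,1)$ and is independent of the normalised measure. Together with (2.1), this gives

$$\begin{aligned}M(\mathbf c,\mathbf n)&=(\theta+|\mathbf n|)_{|\mathbf c|}\,\Pi_{\mathbf n}(F_{\mathbf c})=\sum_\phi M_\phi,\\ 
M_\phi&=\prod_{(i,j)\in\phi}(n_j-\sigma)_{c_i}\prod_{i\text{ unmatched}}(1-\sigma)_{c_i-1}\prod_{l=0}^{\alpha_\phi-1}\big(\theta+(r(\mathbf n)+l)\sigma\big).\end{aligned}\tag{A.2}$$

Set $\kappa_i=\theta+(r(\mathbf c)-1)\sigma$ if $c_i=1$, and $\kappa_i=c_i(c_i-1-\sigma)$ otherwise. Define

$$\mathcal BF_{\mathbf c}=\tfrac12\sum_i\kappa_iF_{\mathbf c-\mathbf e_i},\qquad \mathcal GF_{\mathbf c}=\mathcal BF_{\mathbf c}-\lambda_{|\mathbf c|}F_{\mathbf c}.$$

Terms with $c_i=1+\sigma$ have coefficient zero and are omitted. We regard $\mathcal B$ and $\mathcal G$ as matrices indexed by regular configurations. Their iterates on a given $\mathbf c$ involve finitely many configurations, all with the same names.

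When no table is named, the next lemma is a form of the duality of Griffiths et al. (2025).

**Lemma 2.** *For regular $\mathbf c$ and every noncritical state $\mathbf n$ of $\mathbf N$,*

$$\sum_i\big[\kappa_iM(\mathbf c-\mathbf e_i,\mathbf n)-c_iM(\mathbf c,\mathbf n)\big]=\sum_jn_j\big[M(\mathbf c,\mathbf n-\mathbf e_j)-M(\mathbf c,\mathbf n)\big],\tag{A.3}$$

$$\Pi_{\mathbf n}(\mathcal GF_{\mathbf c})=\frac{\theta+|\mathbf n|-1}2\sum_jn_j\big[\Pi_{\mathbf n-\mathbf e_j}(F_{\mathbf c})-\Pi_{\mathbf n}(F_{\mathbf c})\big].\tag{A.4}$$

*Proof.* All terms vanish unless $A(\mathbf c)\subseteq A(\mathbf n)$, so assume this. Tables of count one are anonymous in both configurations. Put $s_{ij}=c_i+n_j-1-\sigma$. We show that both sides of (A.3) equal

$$-\sum_\phi M_\phi\sum_{(i,j)\in\phi}\frac{c_in_j}{s_{ij}}.\tag{A.5}$$

Consider a table $i$ with $c_i>1$. If it is unmatched, lowering its count divides $M_\phi$ by $c_i-1-\sigma$, so its contribution to the left side is zero. If it is matched with $j$, its contribution is

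$$\big(\kappa_i/s_{ij}-c_i\big)M_\phi=-c_in_jM_\phi/s_{ij}.$$

Next consider a table $j$ with $n_j>1$. Lowering its count leaves $M_\phi$ unchanged if $j$ is unmatched. If $j$ is matched with $i$, it multiplies $M_\phi$ by $(n_j-1-\sigma)/s_{ij}$, also when $n_j=1+\sigma$. The contributions to the right side are again zero and $-c_in_jM_\phi/s_{ij}$.

For tables of count one, put

$$b_\phi=\theta+(r(\mathbf n)+\alpha_\phi-1)\sigma=\theta+(r(\mathbf c)+\beta_\phi-1)\sigma.$$

If $i$ and $j$ are unmatched and at least one of them has count one, then (A.2) gives

$$M_{\phi\cup\{(i,j)\}}/s_{ij}=M_\phi/b_\phi.\tag{A.6}$$

Let $c_i=1$. The matchings of $\mathbf c-\mathbf e_i$ with $\mathbf n$ are those $\phi$ that leave $i$ unmatched. Each contributes $(\kappa_i/b_\phi-1)M_\phi=-\sigma\beta_\phi M_\phi/b_\phi$. Split this equally among the $\beta_\phi$ ways of matching $i$, and apply (A.6). A matching containing $(i,j)$ then has total coefficient

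$$-1-\sigma/s_{ij}=-c_in_j/s_{ij}.$$

Let $n_j=1$. Deleting $j$ multiplies $M_\phi$ by $1-\sigma\alpha_\phi/b_\phi$ when $j$ is unmatched, and removes the term otherwise. Splitting among the $\alpha_\phi$ ways of matching $j$ gives the same total coefficient. Thus both sides of (A.3) equal (A.5).

For $\mathbf c\ne\emptyset$, divide (A.3) by $(\theta+|\mathbf n|)_{|\mathbf c|-1}$ and use

$$(|\mathbf c|-|\mathbf n|)(\theta+|\mathbf c|+|\mathbf n|-1)=2\lambda_{|\mathbf c|}-2\lambda_{|\mathbf n|}.$$

This gives (A.4). The case $\mathbf c=\emptyset$ is trivial. ∎

The exponent $1+\sigma$ in regular configurations comes from the classical $h$-transform between squared Bessel dimensions $-2\sigma$ and $4+2\sigma$. See Göing-Jaeschke and Yor (2003), and Pal (2013) for the related Wright–Fisher diffusions with negative mutation rates. Without names, the next lemma follows from the main theorem of Forman et al. (2023).

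**Lemma 3.** *For regular $\mathbf c$, $\mathcal T_tF_{\mathbf c}=e^{t\mathcal G}F_{\mathbf c}$.*

*Proof.* Put $g_z(\mathbf n)=e^{-|z|}F_{\mathbf n}(z)/\mathbf n!$. The function $F_{\mathbf c}$ vanishes unless all the atoms in $A(\mathbf c)$ are present, and it does not depend on the locations of the other atoms. The transition rule of Section 2 and the additivity in (2.1) therefore give

$$\Phi(h):=\mathbb E_zF_{\mathbf c}(Z_{2h})=h^{|\mathbf c|}\sum_{\mathbf n}g_{z/h}(\mathbf n)M(\mathbf c,\mathbf n),\tag{A.7}$$

where $\mathbf n$ is regular with $A(\mathbf n)=A(\mathbf c)$. The weights have Poisson tails in $|\mathbf n|$, and $M(\mathbf c,\mathbf n)\le(\theta+|\mathbf n|)_{|\mathbf c|}$. We may thus differentiate termwise:

$$h\Phi'(h)=h^{|\mathbf c|}\sum_{\mathbf n}g_{z/h}(\mathbf n)\big(|\mathbf c|+|z|/h-|\mathbf n|\big)M(\mathbf c,\mathbf n).\tag{A.8}$$

The weight $g_z(\mathbf n)$ is the sum of $\prod_\xi e^{-z_\xi}z_\xi^{\nu_\xi}/\Gamma(\nu_\xi+1)$ over the arrays $(\nu_\xi)$ that induce $\mathbf n$. Shifting one entry of the array by one shows that

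$$\frac{|z|}h\sum_{\mathbf n}g_{z/h}(\mathbf n)M(\mathbf c,\mathbf n)=\sum_{\mathbf n}g_{z/h}(\mathbf n)\sum_jn_jM(\mathbf c,\mathbf n-\mathbf e_j).$$

The extra terms on the right have a named count equal to $\sigma$, and they vanish because that name belongs to $A(\mathbf c)$. Substituting in (A.8) and using (A.3), we obtain

$$\frac d{du}\mathbb E_zF_{\mathbf c}(Z_u)=\mathbb E_z\mathcal BF_{\mathbf c}(Z_u).$$

The function $F_{\mathbf c}$ is continuous in total variation and bounded by $|z|^{|\mathbf c|}$, and $|Z|$ has locally bounded moments of all orders. By the Markov property, $F_{\mathbf c}(Z_u)-\int_0^u\mathcal BF_{\mathbf c}(Z_v)dv$ is a continuous martingale.

The function $|z|F_{\mathbf c}(z)$ is a finite sum of functions $F_{\mathbf c'}$ with $\mathbf c'$ regular, obtained by adding one unit to a table or adding an anonymous table of count one. Its drift is therefore the derivative of its expectation at time zero. Inserting $|Z_{2h}|$ in (A.7) multiplies each summand by $h(\theta+|\mathbf n|+|\mathbf c|)$. By (A.8),

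$$\mathbb E_z\big[|Z_{2h}|F_{\mathbf c}(Z_{2h})\big]=\big(|z|+(\theta+2|\mathbf c|)h\big)\Phi(h)-h^2\Phi'(h).$$

So this drift is $|z|\mathcal BF_{\mathbf c}+(\theta/2+|\mathbf c|)F_{\mathbf c}$. Since $|Z|$ has drift $\theta/2$ and $d\langle|Z|\rangle_u=|Z_u|du$, the product rule gives

$$d\langle F_{\mathbf c}(Z),|Z|\rangle_u=|\mathbf c|F_{\mathbf c}(Z_u)\,du.$$

Apply Itô's formula to $F_{\mathbf c}(Z/|Z|)=|Z|^{-|\mathbf c|}F_{\mathbf c}(Z)$ before $|Z|$ hits zero. Its drift is $|Z|^{-1}\mathcal GF_{\mathbf c}(Z/|Z|)$, because $-\nu\theta/2+\nu(\nu+1)/2-\nu^2=-\lambda_\nu$.

After the time change (2.3), $F_{\mathbf c}(X_t)-\int_0^t\mathcal GF_{\mathbf c}(X_s)ds$ is a local martingale. It is bounded on bounded intervals, hence a martingale. Taking expectations gives a finite linear system of differential equations, whose solution is the one stated. ∎

**Lemma 4.** *Run steps 2–4 of the restart from an atomic probability measure $x$ and a finite set $A$ of its atoms. For regular $\mathbf n$ with names $A$ and $|\mathbf n|=m+a\sigma$,*

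$$\mathbb P(\mathbf S_m=\mathbf n)=\Gamma(|\mathbf n|+1)F_{\mathbf n}(x)/\mathbf n!.\tag{A.9}$$

*Given this event, with $m\ge1$, the last customer belongs to table $j$ with probability $n_j/|\mathbf n|$. For regular $\mathbf c$ with $A(\mathbf c)\subseteq A$,*

$$\mathcal T_tF_{\mathbf c}(x)=\mathbb E\big[\Pi_{\mathbf S_{D_t}}(F_{\mathbf c});\,t<\tau\big]+\mathbb E\big[\Pi_{\mathbf S_{R-1}}(\mathcal T_{t-\tau}F_{\mathbf c});\,\tau\le t\big].\tag{A.10}$$

*Proof.* The $l$th customer of $y\in A$ arrives at a time distributed as $G_{l+\sigma}/x_y$. Hence a stream $\xi$ has count $\nu$ at time $v$ with probability

$$e^{-vx_\xi}(vx_\xi)^\nu/\Gamma(\nu+1).$$

This holds for $\nu\in\sigma+\mathbb N$ if $\xi\in A$, and for integers $\nu\ge0$ otherwise. The density of the time at which the stream reaches $\nu>0$ is this probability multiplied by $\nu/v$.

Multiply over the streams and integrate in $v$. The probability that the first $m$ customers produce the array $(\nu_\xi)$, with the last one at $\xi_0$, is

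$$\nu_{\xi_0}\Gamma(|\mathbf n|)\prod_\xi x_\xi^{\nu_\xi}/\Gamma(\nu_\xi+1).$$

Summing over arrays proves the first two claims.

For $0<u\le t$, put $f_u=\mathcal T_{t-u}F_{\mathbf c}$ and $\psi(u)=\mathbb E\,\Pi_{\mathbf S_{D_{u\wedge\tau}}}(f_{u\wedge\tau})$. By Lemma 3, $f_u$ is a finite combination of functions $F_{\mathbf c'}$ with names $A(\mathbf c)$, and $\partial_uf_u=-\mathcal Gf_u$.

Condition on the streams and apply Dynkin's formula to $D$ on $[u,t]$. This is legitimate because the expected number of jumps is at most $\mathbb ED_u$, which is finite by (A.1). Averaging over the streams gives

$$\psi(t)-\psi(u)=\int_u^t\sum_m\mathbb P(D_s=m)\,\mathbb E\Big[\lambda_{m+a\sigma}\big(\Pi_{\mathbf S_{m-1}}-\Pi_{\mathbf S_m}\big)(f_s)-\Pi_{\mathbf S_m}(\mathcal Gf_s);\,m\ge R\Big]ds,$$

where the jump term is absent for $m=0$. The event $\{m\ge R\}$ says that $\mathbf S_m$ is regular. Conditioning on $\mathbf S_m$, each expectation vanishes by the second claim and (A.4). Thus $\psi$ is constant.

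As $u\downarrow0$, $D_u\to\infty$, $\mathbb P(\tau\le u)\to0$, and $f_u\to\mathcal T_tF_{\mathbf c}$ uniformly. In a draw from $\Pi_{\mathbf S_m}$, place each anonymous table at the atom of $x$ that produced it. This does not change the value of $\mathcal T_tF_{\mathbf c}$.

Given the streams, the mass at an atom $\xi$ is eventually Beta distributed. Its mean tends to $x_\xi$ by the law of large numbers, and its variance tends to zero. Since $\sum_\xi x_\xi=1$, the draw converges to $x$ in total variation, in probability. The function $\mathcal T_tF_{\mathbf c}$ is bounded and continuous in total variation, so $\psi(0+)=\mathcal T_tF_{\mathbf c}(x)$. This proves (A.10). ∎

For finite $B\subset\mathcal Y$, let $\mathcal R_B$ move every atom outside $B$ to an independent draw from $P_0$. Call a finite measure $\mu$ on atomic probability measures *$B$-symmetric* if $\mathcal R_B\mu=\mu$. Put $\Omega_A=\{x:x_y>0\text{ for all }y\in A\}$.

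**Lemma 5.** *Let $\mu$ be $B$-symmetric.*

*(i) $\mu\mathcal T_t$ is $B$-symmetric.*

*(ii) For $A\subseteq B$, the measure $\mu^A=\mathcal R_A(\mu|_{\Omega_A})$ is the only finite $A$-symmetric measure on $\Omega_A$ that agrees with $\mu$ on every $F_{\mathbf c}$ with $\mathbf c$ regular and $A(\mathbf c)=A$. Moreover,*

$$\mu=\sum_{A\subseteq B}\ \sum_{C\subseteq A}(-1)^{|C|}\,\mathcal R_{A\setminus C}\,\mu^A.\tag{A.11}$$

*In particular, the integrals $\mu(F_{\mathbf c})$ over regular $\mathbf c$ determine $\mu$.*

*Proof.* (i) If the law of a purely atomic random measure on the unit interval is invariant under measure-preserving bijections, its atoms have independent uniform locations given their masses (Kallenberg, 2005, Chapter 1). Identify $(\mathcal Y\setminus B,P_0)$ with the unit interval and condition on $(x_y)_{y\in B}$. It follows that $B$-symmetry is equivalent to invariance under all $P_0$-preserving Borel bijections that fix $B$ pointwise.

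Such maps commute with the transition kernel of $Z$. They preserve total mass and continuity in total variation. They therefore commute with (2.3), and hence with $\mathcal T_t$.

(ii) The measure $\mu^A$ has the stated properties, because $\mathcal R_A$ does not change the functions concerned. For uniqueness, put $\varphi_l(x)=\sum_\xi x_\xi^l$ for $l\ge2$. The span of the $F_{\mathbf c}$ with names $A$ contains $\prod_{y\in A}x_y^{1+\sigma}$. It is closed under multiplication by each $\varphi_l$ and by each $x_y$, $y\in A$.

The given integrals thus determine all joint moments of these bounded variables under $\prod_{y\in A}x_y^{1+\sigma}\mu^A(dx)$. The density is positive on $\Omega_A$, so their joint law under $\mu^A$ is determined. The power sums determine the ranked masses, and $A$-symmetry determines the law of the remaining locations.

Finally, let $E_V$ be the event that $V$ is exactly the set of atoms in $B$. By $B$-symmetry, $\mu=\sum_{V\subseteq B}\mathcal R_V(\mu|_{E_V})$. Insert

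$$1_{E_V}=\sum_{V\subseteq A\subseteq B}(-1)^{|A\setminus V|}1_{\Omega_A}$$

and use $\mathcal R_V=\mathcal R_V\mathcal R_A$ to obtain (A.11). ∎

### Proof of Propositions

**Proof of Proposition 1.** For $\sigma=0$, (3.4) is the propagation formula of Papaspiliopoulos et al. (2016), with the locations of any anonymous tables integrated out. Let $\sigma>0$. Both sides of (3.4) are $A(\mathbf n)$-symmetric. By Lemma 5 it is enough to prove, for regular $\mathbf c$, that

$$\mathbb E_{\mathbf n}\,\Pi_{\mathbf N_t}(F_{\mathbf c})=\Pi_{\mathbf n}(\mathcal T_tF_{\mathbf c}).\tag{A.12}$$

First let $\mathbf n$ be critical. We use induction on the size of $A=\{y:n_y>\sigma\}$. If $A(\mathbf c)\not\subseteq A$, both sides vanish, the right one by Lemma 3. Otherwise integrate (A.10) against $\Pi_{\mathbf n}(dx)$.

The first term is the contribution to the left side of (A.12) from paths with no further restart by time $t$. The second term is absent when $A=\emptyset$. When $A\ne\emptyset$, the configuration $\mathbf S_{R-1}$ is critical and has $|A|-1$ names with count greater than $\sigma$. Also $\mathbb P(\tau=t)=0$. The induction hypothesis identifies the second term with the contribution of the remaining paths.

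If $\mathbf n$ is not critical, stop $\mathbf N$ at its first critical state. The stopped chain has finitely many states. By (A.4) and Lemma 3, $\Pi_{\mathbf N_u}(\mathcal T_{t-u}F_{\mathbf c})$ is a martingale up to that time. Optional stopping and the critical case give (A.12). This proves (3.4).

Now let $\sigma\ge0$. For any configuration $\mathbf n$, with $\beta=\theta+r(\mathbf n)\sigma$,

$$\begin{aligned}(\theta+|\mathbf n|)\,\Pi_{\mathbf n}(dx)\,x(dy)={}&\sum_{\xi\in A(\mathbf n)}(n_\xi-\sigma)\,\delta_\xi(dy)\,\Pi_{\mathbf n+\mathbf e_\xi}(dx)\\&+P_0(dy)\Big[\sum_{i\text{ anonymous}}(n_i-\sigma)\Pi_{\mathbf n^{i,y}}(dx)+\beta\,\Pi_{\mathbf n^{0,y}}(dx)\Big].\end{aligned}\tag{A.13}$$

To see this, note that the summands of (3.1) have Dirichlet proportions, and that selecting one raises its parameter by one. This accounts for the tables. If the last summand is selected, its parameter becomes $\beta+1$. Given one draw $y$, a $\mathrm{PY}(\sigma,\beta)$ measure has a Beta$(1-\sigma,\beta+\sigma)$ atom at $y$, and its normalised remainder is an independent $\mathrm{PY}(\sigma,\beta+\sigma)$ measure (Pitman, 1996). Splitting the parameter $\beta+1$ accordingly gives $\Pi_{\mathbf n^{0,y}}$. Identity (A.13) also justifies the urn of Section 3.1.

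We claim that, at every stage of the recursion and for every pattern $\pi$ with $J$ blocks,

$$\mathbb P(\text{pattern }\pi,\ \text{distinct values}\in dy^*,\ X\in dx)=P_0^{\otimes J}(dy^*)\sum_{\mathbf n}v_{\mathbf n}\Pi_{\mathbf n}(dx).\tag{A.14}$$

Here $X$ is the current signal, and $v$ depends only on $\pi$ once names are identified with blocks. The claim holds initially. It is preserved over a lag by the Markov property and (3.4). It is preserved at an observation by (A.13): as $P_0$ is nonatomic, a value already seen can come only from the first line, and a new value only from the second. This is exactly (3.2).

Integrating (A.14) identifies $\ell$, and conditioning gives (3.5). Taking the mean measure in (3.5) gives (3.6). ∎

**Proof of Proposition 2.** Put $W_t=X_t(\{y\})$ and $b=\theta+\sigma$, and work conditionally on the data. The Jacobi polynomials

$$J_j(w)={}_2F_1(-j,\,j+b+\sigma+1;\,b;\,1-w)$$

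are orthogonal for the weight $w^{1+\sigma}(1-w)^{b-1}$ on $(0,1)$, with squared norms

$$h_j=\frac{j!\,\Gamma(j+2+\sigma)\Gamma(b)^2}{(2j+b+\sigma+1)\Gamma(j+b+\sigma+1)\Gamma(j+b)}.$$

For a polynomial $f$, the definition of $\mathcal G$ gives

$$\mathcal G(w^{1+\sigma}f)=w^{1+\sigma}\Big\{\tfrac12w(1-w)f''+\tfrac12\big[2+\sigma-(2+\sigma+b)w\big]f'-\lambda_{1+\sigma}f\Big\}.$$

Hence $w^{1+\sigma}J_j(w)$ is an eigenfunction with eigenvalue $-\lambda_{j+1+\sigma}$. Define

$$g_t(w)=\sum_{j\ge0}e^{-\lambda_{j+1+\sigma}t}\frac{\gamma_j}{h_j}J_j(w),\qquad\gamma_j=\mathbb E\big[W_0^{1+\sigma}J_j(W_0)\big].$$

On compact subsets of $\mathbb C$, $|\gamma_jJ_j|/h_j\le e^{O(j\log j)}$, so $g_t$ is entire. By Lemma 3, the measures $w^{1+\sigma}\mathbb P(W_t\in dw)$ and $w^{1+\sigma}(1-w)^{b-1}g_t(w)dw$ have the same moments. Thus $W_t$ has density $(1-w)^{b-1}g_t(w)$ on $(0,1]$.

(i) A finite representation would give $g_t(w)=\sum_{i=1}^mC_iw^{a_i}(1-w)^{b_i}$ on $(0,1)$, with real exponents. This identity continues analytically to the dense domain $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. So $g_t$ has polynomial growth, and by Liouville's theorem it is a polynomial.

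Then $\gamma_j=0$ for all large $j$. By the same moment argument, the density of $W_0$ is a polynomial times $(1-w)^{b-1}$. But if $y$ occurs $n$ times among $n'$ observations, this density is proportional to $w^{n-1-\sigma}(1-w)^{n'-n+b-1}$. As $0<\sigma<1$, this is a contradiction.

(ii) By stationarity take $s=0$. The Chu–Vandermonde identity gives

$$I_j:=\int_0^1w(1-w)^{b-1}J_j(w)\,dw=\frac{\Gamma(b)}{\Gamma(b+2)}\frac{(1-\sigma-j)_j}{(b+2)_j}=(-1)^j\frac{\Gamma(b)(\sigma)_j}{\Gamma(j+b+2)}.$$

After one observation, $W_0\sim\mathrm{Beta}(1-\sigma,b)$, so $\gamma_j=I_j/B(1-\sigma,b)$. Therefore

$$\mathbb P(Y_0=Y_t)=\mathbb EW_t=\sum_je^{-\lambda_{j+1+\sigma}t}\gamma_jI_j/h_j,$$

which is (3.9). By (A.14), the pair consists of two copies of one draw from $P_0$ in case of a tie, and of two independent draws otherwise. Its correlation is thus the probability of a tie. ∎

**Proof of Proposition 3.** An attempt reaches step 4 in configuration $\mathbf n$ with probability $v_{\mathbf n}$. The number of attempts is therefore geometric, and the output has the required law by (3.5). It remains to simulate $\mathbf N_\Delta$ in finitely many steps. Before the first restart, $\mathbf N$ is a finite Markov chain.

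At a restart, draw the masses $(x_y)_{y\in A}$ from their Dirichlet law. Merge the other streams into one Poisson stream of rate $1-\sum_{y\in A}x_y$. The normalised remainder of $x$ is independent of these masses. The customers of the merged stream can thus be assigned to atoms by the urn of $\mathbf n$, with the weights of the tables in $A$ set to zero. So $R$ and any given $\mathbf S_m$ require finitely many draws.

For the times $H_m$ in the proof of Lemma 1, we use the record-breaker method of exact simulation (see Blanchet and Chen, 2015). Let $\omega_j=-\log(1-e^{-\sqrt j})$, and choose $C$ with $\omega_j\le C/(j(j+1))$ for all $j$. Draw a Poisson$(C)$ number of indices with probabilities $1/(j(j+1))$, and keep each index $j$ with probability $\omega_jj(j+1)/C$.

Each $j$ is then kept at least once with probability $e^{-\sqrt j}$, independently. This samples the finite set $\{j:E_j>\sqrt j\}$ exactly. Given that set, the $E_j$ are independent truncated exponentials and can be drawn when needed. For $l$ beyond its largest element,

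$$0\le H_l\le\sum_{j>l}\sqrt j/\lambda_j=O(l^{-1/2}).$$

Each $H_m$ can therefore be enclosed in intervals of arbitrarily small length.

Every positive restart time, and every time at which a descent enters a level, is a finite sum of exponentials and of variables $H_m$. It differs from $\Delta$ almost surely, so its comparison with $\Delta$ is decided after finitely many refinements. Finitely many comparisons locate the last restart before $\Delta$. Testing the levels $R,R+1,\dots$ in turn then finds the level occupied at time $\Delta$, which is finite. ∎

**Proof of Proposition 4.** Let $\mathbf n$ have arbitrary real counts greater than $\sigma$. Put $\mu=\Pi_{\mathbf n}\mathcal T_t$ and take $A\subseteq A(\mathbf n)$.

If $A(\mathbf c)=A$, the last term of (A.10) vanishes by Lemma 3, since one name in $A$ has no mass under $\Pi_{\mathbf S_{R-1}}$. Integrate (A.10) against $\Pi_{\mathbf n}$, and use Lemma 1, (A.9) and Lemma 5(ii). This gives

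$$\mu^A=\sum_{\mathbf c\text{ regular},\ A(\mathbf c)=A}\epsilon_t(\mathbf n,\mathbf c)\Pi_{\mathbf c}.$$

These weights are nonnegative and sum to at most one. By (A.1), those with $|\mathbf c|>L$ sum to at most $\eta=e^{L-L(L-1)\Delta/4}$ when $t\ge\Delta$. Since $\mathcal R_{A\setminus C}\Pi_{\mathbf c}=\Pi_{\mathbf c^C}$, (A.11) yields

$$\Pi_{\mathbf n}\mathcal T_t=\sum_{\mathbf m}\bar q_t^{\,\infty}(\mathbf n,\mathbf m)\Pi_{\mathbf m}.\tag{A.15}$$

As operators on summable row vectors, $\bar q_t^{\,\infty}$ and $\bar q_t^{\,L}$ have norm at most $\sum_A2^{|A|}\le3^K$. Their difference has norm at most $3^K\eta$. The updates $U_y$ are contractions.

The induction for (A.14) applies with (A.15) in place of (3.4). Hence $\sum v^\infty_{\mathbf n}\Pi_{\mathbf n}=\ell\mu_*$, where $\mu_*$ is the law (3.5). Telescoping over the $p$ lags gives $\sum|v^\infty_{\mathbf n}-v^L_{\mathbf n}|\le p3^{Kp}\eta$, and this also bounds $|\ell-\ell^L|$. Therefore

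$$\Big\|\sum_{\mathbf n}v^L_{\mathbf n}\Pi_{\mathbf n}-\ell^L\mu_*\Big\|\le2p3^{Kp}\eta.$$

Divide by $|\ell^L|$. Passing to mean measures does not increase the norm, so the bound also holds for (3.6).

For fixed data, $\ell^L\to\ell>0$, so $L=O(\sqrt{\log(1/\varepsilon)})$ suffices. The number of configurations is at most a polynomial in $L$ times the number of integer partitions of size at most $L$, which is $e^{O(\sqrt L)}$. ∎

**Proof of Proposition 5.** The directing measure of an exchangeable sequence is a measurable function of the sequence. Hence

$$\|\mathbb Q_t-\mathbb Q\|=\|\mathcal L(X_{T+t}\mid\mathbf Y_{0:T})-\Pi_\emptyset\|.$$

Apply (A.15) to the mixture at time $T$. By Lemma 1, the terms with $|\mathbf c|\ge2$ have total norm $O(e^{-\lambda_2t})$. The empty configuration and the single anonymous table of count one both have law $\Pi_\emptyset$, and their total weight is $1-O(e^{-\lambda_2t})$.

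The remaining configurations consist of one table of count $1+\sigma$ named $y_i^*$. Write $\Pi^{(i)}$ for the corresponding law, and $\Pi^\circ$ for its anonymous version. Their contribution is

$$d_{1+\sigma}(t)\sum_{i=1}^K\mathbb E\big[X_T(\{y_i^*\})^{1+\sigma}\mid\mathbf Y_{0:T}\big]\,\big(\Pi^{(i)}-\Pi^\circ\big).$$

The laws $\Pi^{(1)},\dots,\Pi^{(K)},\Pi^\circ$ are mutually singular, so half the norm of this measure is the sum of its positive coefficients. Replacing $d_{1+\sigma}(t)$ by the first term of (3.8) introduces an error $O(e^{-\lambda_{2+\sigma}t})$ and gives the result. ∎
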